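# The Price of Satisficing: Sharp Bounds for Pareto Cauchy Steps in Strongly Convex Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region method of Villacorta, Oliveira and Soubeyran judges its steps by the largest objective value, but it only guarantees Pareto criticality. We ask what share it secures of the greatest improvement available to all objectives at once. For strongly convex $C^2$ objectives, each with condition number at most $\kappa$, the worst-case share of Pareto Cauchy steps with bounded model matrices is exactly $\eta_1/(2+2\sqrt\kappa)$, where $\eta_1$ is the acceptance threshold. As the largest radius tends to zero, the guarantee rises to $1/(1+\sqrt\kappa)$, and no choice of step lengths guarantees more.

We then suppose that the objectives are $\mu$-strongly convex, that their Hessians lie between $H/\nu$ and a matrix $H$ of norm at most $\kappa\mu$, and that the model matrices dominate $H$. For $\nu\le\sqrt\kappa$, the worst-case share is of order $1/(\nu\log(2\sqrt\kappa/\nu))$. The matching example has three variables and logarithmically many quadratic objectives. Thus even an exact model can lose a factor of order $\log\kappa$, and it loses no more.

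## 1 Introduction

In this work, we study the quality of the outcome of the multiobjective trust-region method of Villacorta, Oliveira and Soubeyran [1]. Given objectives $F_1,\dots,F_p$, that method decreases $\phi=\max_iF_i$ using a model with a single matrix. It is proved in [1] that cheap steps along the steepest descent direction of Fliege and Svaiter [2] drive a measure of Pareto criticality to zero. The method is then interpreted as a satisficing process in the sense of Simon [3].

We first recall what has been learned since. Grapiglia et al. [4] gave a worst-case iteration bound for the method, and Garmanjani [5] studied the convex and strongly convex cases. For rates of related methods see Fliege et al. [6], Tanabe et al. [7] and Chen et al. [8], and for lower bounds see Sampaio [9]. These works measure how fast the Pareto set is approached. They leave open how good the point reached is, a known concern with steepest descent; see e.g. Liu et al. [10].

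The question is natural for the method of [1], because its acceptance test and its goal disagree. Measure each objective from the status quo, so that $F_i(x^0)=0$. An optimizing agent would minimize $\phi$ and obtain Kalai's egalitarian solution [11]. This is the target of minimax trust-region methods [12]. The satisficing agent stops at a Pareto critical point, and secures only the *share*

$$S=\frac{\phi(x^0)-\lim_k\phi(x^k)}{\phi(x^0)-\min\phi}.$$

If all Hessians have their eigenvalues in $[\mu,L]$, the one-step estimate behind the linear rates in [7, 8] gives a share of order $\mu/L$. We know of no better bound in the literature for steepest descent steps. The sufficient reduction condition of [1] cannot by itself give one (Remark 3.1). We prove two sharp laws.

i) If each objective has condition number at most $\kappa$, the best share that steepest descent steps can guarantee is $1/(1+\sqrt\kappa)$, whatever the scales of the objectives. We also find the exact worst-case shares of the Pareto Cauchy and backtracking steps of [1], both for this class and for its quadratics.

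ii) Suppose that one matrix describes all Hessians up to a factor $\nu\le\sqrt\kappa$, where now $\kappa=L/\mu$. For Pareto Cauchy steps whose model matrices dominate this matrix, the worst-case share is of order $1/(\nu\log(2\sqrt\kappa/\nu))$. The same holds for the Armijo method of [2], which does not use the matrix. In the matching example, the number of objectives grows like the logarithm.

A step preconditioned by the common matrix, as in [8], secures the share $1/\nu$. So ii) identifies the further loss caused by using the plain steepest descent direction. A similar contrast between polynomial and logarithmic dependence on $\kappa$ was found by Gupta et al. [13] for a different quantity, the path length of scalar gradient descent.

The paper is organized as follows. Section 2 fixes notation and Section 3 recalls the method. Sections 4 and 5 prove the two guarantees, and Section 6 constructs the matching examples. Section 7 interprets the results for satisficing processes, and Section 8 concludes.

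## 2 Preliminaries

Throughout, $F_i:\mathbb R^n\to\mathbb R$, $i\in I$, are finitely many strongly convex $C^2$ functions with bounded Hessians, and $\phi=\max_{i\in I}F_i$. We write $\preceq$ for the semidefinite order, $\mathrm{Id}$ for the identity matrix, and $\|d\|_B^2=\langle d,Bd\rangle$. The marginal function is

$$\omega(x):=-\min_{\|d\|\le1}\max_{i\in I}\langle\nabla F_i(x),d\rangle .$$

Let $v(x)=\sum_i\lambda_i\nabla F_i(x)$ be the point of least norm in the convex hull of the gradients. We call any such convex coefficients $\lambda_i$ *weights at $x$*.

The following facts are standard consequences of the minimax and projection theorems; see [2]. We have $\omega(x)=\|v(x)\|$, and $x$ is Pareto critical exactly when $\omega(x)=0$. Otherwise the minimum above is attained only at $-v(x)/\omega(x)$. Moreover,

$$\langle\nabla F_i(x),v(x)\rangle\ge\omega(x)^2\quad\text{for all } i,\qquad\text{with equality if }\lambda_i>0. \tag{1}$$

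The greatest improvement available to all objectives at once is the merit function of [7],

$$U(x):=\max_{z}\min_{i\in I}\{F_i(x)-F_i(z)\}.$$

For every convex combination $f$ of the objectives,

$$U(x)\le f(x)-\min f. \tag{2}$$

In particular, $U(x)\le\omega(x)^2/(2\mu)$ when all objectives are $\mu$-strongly convex.

**Definition 2.1.** *Let $x^0$ not be Pareto critical, so that $U(x^0)>0$, and let $\{\phi(x^k)\}$ be nonincreasing. Put*

$$d_k=x^{k+1}-x^k,\qquad \omega_k=\omega(x^k),\qquad G_k=\phi(x^k)-\phi(x^{k+1}).$$

*The share of the sequence is $S:=\sum_kG_k/U(x^0)$. We call $\{x^k\}$ a steepest descent sequence if $d_k=-\tau_kv(x^k)$ with $\tau_k\ge0$ for all $k$.*

We say that $x^0$ is *balanced* if all the values $F_i(x^0)$ are equal. Then $U(x^0)=\phi(x^0)-\min\phi$, so $S\le1$ is the share of the Introduction. Our guarantees hold for every noncritical starting point, and our examples use balanced ones.

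## 3 The Trust-Region Method and Its Steps

At iteration $k$, the method of [1] has a radius $\Delta_k$, a symmetric matrix $H_k$ and the model

$$m_k(d)=\ell_k(d)+\tfrac12\langle d,H_kd\rangle,\qquad \ell_k(d)=\max_{i\in I}\{F_i(x^k)+\langle\nabla F_i(x^k),d\rangle\}.$$

**TRMP Algorithm.** Fix $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$.

**Step 1.** If $\omega_k=0$, stop. The sequence is then continued as a constant.

**Step 2.** Compute a trial step $d$ with $\|d\|\le\Delta_k$, and the ratio
$$\rho_k=\frac{\phi(x^k)-\phi(x^k+d)}{m_k(0)-m_k(d)}.$$

**Step 3.** Set $x^{k+1}=x^k+d$ if $\rho_k\ge\eta_1$, and $x^{k+1}=x^k$ otherwise.

**Step 4.** Choose $\Delta_{k+1}$ in $[\Delta_k,\infty)$, $[\gamma_2\Delta_k,\Delta_k]$ or $[\gamma_1\Delta_k,\gamma_2\Delta_k]$, according as $\rho_k\ge\eta_2$, $\eta_1\le\rho_k<\eta_2$ or $\rho_k<\eta_1$. Choose $H_{k+1}$ and repeat.

We always assume that $\{H_k\}$ is bounded. Two trial steps along $-v(x^k)$ are proposed in [1], and we attach a constant $\sigma$ to each.

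- The *Pareto Cauchy step* minimizes $m_k$ along this direction within the trust region. For it we put $\sigma=1/2$.
- The *backtracking step* reduces the length geometrically from $\Delta_k$ until $m_k(0)-m_k(d)\ge\sigma\omega_k\|d\|$, for a given $\sigma\in(0,1/2)$.

Both produce steepest descent sequences. By [1, Lemmas 4.1 and 4.2], both satisfy the sufficient reduction condition

$$m_k(0)-m_k(d)\ge c\,\omega_k\min\Big\{\frac{\omega_k}{1+\|H_k\|},\Delta_k\Big\} \tag{3}$$

for some constant $c\in(0,1)$. By [1, Theorem 6.1], condition (3) implies $\omega_k\to0$ whenever $\phi$ is bounded below and the Hessians and the matrices $H_k$ are bounded. These hypotheses hold here.

We shall use a different property, the multiobjective form of the descent condition of Absil et al. [14]:

$$G_k\ge\theta\,\omega_k\|d_k\|\qquad\text{for all }k. \tag{4}$$

**Lemma 3.1.** *Let $d$ be a Pareto Cauchy step and put $\delta=\ell_k(0)-\ell_k(d)$. Then*

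$$\delta\ge\omega_k\|d\|,\qquad \delta\ge\langle d,H_kd\rangle,\qquad m_k(0)-m_k(d)\ge\delta/2 .$$

*With either step rule, TRMP satisfies (4) with $\theta=\eta_1\sigma$.*

*Proof.* The first inequality follows from (1). For $r\in[0,1)$, the minimality of $d$ and the convexity of $\ell_k$ give

$$-\delta+\tfrac12\langle d,H_kd\rangle\le m_k(rd)-m_k(0)\le-r\delta+\tfrac{r^2}2\langle d,H_kd\rangle .$$

Hence $\frac{1+r}2\langle d,H_kd\rangle\le\delta$. Letting $r\to1$ proves the second inequality, and the third follows from it.

Thus both rules give $m_k(0)-m_k(d)\ge\sigma\omega_k\|d\|$, which proves (4) for accepted steps. For rejected steps, $d_k=0$. □

**Remark 3.1.** Condition (3) alone allows a share of order $1/\kappa$, even with an exact model. For $\kappa\ge1$, take
$$F_{1,2}(s,y)=\tfrac12(\kappa s^2+y^2)-y\pm\kappa s,\qquad x^0=0,\qquad H_0=\operatorname{diag}(\kappa,1).$$
Then $\omega_0=1$ and $U(x^0)=1/2$. The points $(s,1)$ with $|s|\le1$ are Pareto critical, and $\phi$ takes every value in $[-1/2,0]$ on them. For large $\Delta_0$, a step to such a point with $\phi=-c/(1+\kappa)$ satisfies (3) and is accepted. The method then stops with $S=2c/(1+\kappa)$.

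## 4 A Guarantee Independent of the Scales

**Assumption 1.** *There are $\kappa\ge1$ and numbers $\mu_i>0$ such that $\mu_i\mathrm{Id}\preceq\nabla^2F_i(x)\preceq\kappa\mu_i\mathrm{Id}$ for all $x$ and $i$.*

No relation among the $\mu_i$ is required. Define

$$\alpha:=\frac1{1+\sqrt\kappa}\ \text{ for general objectives},\qquad \alpha:=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}\ \text{ for quadratic objectives}. \tag{5}$$

Let $D_i(y,x)=F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle$ be the Bregman distance of $F_i$.

**Lemma 4.1.** *Under Assumption 1, if $D_i(z,x)\le D_i(0,x)$ for some $i$, then $\alpha\langle x,z\rangle\le\|x\|^2$.*

*Proof.* The hypothesis gives $\|z-x\|^2\le\kappa\|x\|^2$, so $\langle x,z\rangle\le(1+\sqrt\kappa)\|x\|^2$.

If $F_i$ has constant Hessian $A$, the hypothesis reads $\|z-x\|_A\le\|x\|_A$. Hence

$$\langle x,z-x\rangle\le\|x\|_{A^{-1}}\|x\|_A\le\frac{1+\kappa}{2\sqrt\kappa}\|x\|^2,$$

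where the last step is the Kantorovich inequality. Adding $\|x\|^2$ completes the proof. □

**Proposition 4.1.** *Suppose that Assumption 1 holds. Let $\{x^k\}$ be a steepest descent sequence with $\inf_k\omega_k=0$, and let $z$ attain $u:=U(x^0)$. Then there is an index $K$ such that*

$$\omega_k\ge\frac{u}{\|z-x^0\|}\quad\text{for }k<K,\qquad\text{and}\qquad\sum_{k<K}\omega_k\|d_k\|\ge\alpha u .$$

*In particular, (4) implies $S\ge\theta\alpha$.*

*Proof.* Translate so that $x^0=0$, and let
$$\Omega=\{x: D_i(z,x)\ge D_i(0,x)\text{ for all }i\}.$$
Clearly $0\in\Omega$. For $x\in\Omega$ and every $i$, the three-point identity (cf. [15]) gives

$$-\langle\nabla F_i(x),z\rangle=F_i(0)-F_i(z)+D_i(z,x)-D_i(0,x)\ge u .$$

Therefore $-\langle v(x),z\rangle\ge u$ and $\omega(x)\ge u/\|z\|$ on $\Omega$. Since $\inf_k\omega_k=0$, there is a first index $K\ge1$ with $x^K\notin\Omega$.

Put $T=\sum_{k<K}\tau_k$, which is positive because $x^K\ne0$. Using the last bound on $v$, then Lemma 4.1 at $x^K$, and then the Cauchy–Schwarz inequality, we get

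$$\alpha uT\le\alpha\langle x^K,z\rangle\le\|x^K\|^2\le\Big(\sum_{k<K}\tau_k\omega_k\Big)^2\le T\sum_{k<K}\tau_k\omega_k^2 .$$

Since $\tau_k\omega_k^2=\omega_k\|d_k\|$, the result follows. □

**Theorem 4.1.** *Suppose that Assumption 1 holds and that TRMP uses Pareto Cauchy or backtracking steps. Then:*

*i) $S\ge\eta_1\sigma\alpha$.*

*ii) If $\Delta_k\le\bar\Delta$ for all $k$, then, with $L=\kappa\max_i\mu_i$ and $z,u$ as above,*

$$S\ge\alpha\Big(1-\frac{L\|z-x^0\|}{2u}\,\bar\Delta\Big).$$

*Proof.* Part i) follows from Lemma 3.1 and Proposition 4.1.

For ii), we may assume that the bracket is positive. By (1) and Taylor's theorem, every objective decreases at iteration $k$ by at least $\omega_k\|d_k\|-\frac L2\|d_k\|^2$, and hence so does $\phi$. For $k<K$, this is at least the bracket times $\omega_k\|d_k\|$. Now sum over $k<K$. □

## 5 How Much Does a Good Model Help?

The model $m_k$ uses one matrix for all objectives. The next assumption measures how accurate such a model can be.

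**Assumption 2.** *There are a symmetric matrix $H$ and numbers $\nu\ge1$, $0<\mu\le L$ such that, for all $x$ and $i$,*

$$\mu\,\mathrm{Id}\preceq\nabla^2F_i(x),\qquad \nu^{-1}H\preceq\nabla^2F_i(x)\preceq H\preceq L\,\mathrm{Id}.$$

Here we put $\kappa=L/\mu$, so Assumption 1 also holds. When $\nu=1$, the model with $H_k=H$ is exact. Define

$$\Pi(\nu,\kappa):=\bar\nu\log_2\frac{2\sqrt\kappa}{\bar\nu},\qquad\bar\nu=\min\{\nu,\sqrt\kappa\}.$$

Note that $\Pi(\nu,\kappa)\le2\sqrt\kappa$. Besides (4), we need a bound on how much any single objective may increase:

$$F_i(x^{k+1})-F_i(x^k)\le G_k/\theta\qquad\text{for all }i\text{ and }k. \tag{6}$$

We first show that $\omega$ cannot become small close to $x^0$.

**Lemma 5.1.** *Under Assumption 2, every $x$ satisfies*
$$\sqrt{2U(x^0)}\le\frac{\omega(x)}{\sqrt\mu}+\|x-x^0\|_H.$$

*Proof.* Let $f=\sum_i\lambda_iF_i$, where the $\lambda_i$ are weights at $x$. Put $r=\|x-x^0\|_H$, so that $\|x-x^0\|\le r/\sqrt\mu$. By (2),

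$$U(x^0)\le[f(x^0)-f(x)]+[f(x)-\min f]\le\frac{\omega(x)\,r}{\sqrt\mu}+\frac{r^2}2+\frac{\omega(x)^2}{2\mu}.$$

The right side equals $\frac12(\omega(x)/\sqrt\mu+r)^2$. □

**Theorem 5.1.** *Suppose that Assumption 2 holds. Let $\{x^k\}$ be a steepest descent sequence with $\inf_k\omega_k=0$ that satisfies (4) and (6) for some $\theta\in(0,1]$. Then*

$$S\ge\frac{\theta}{28\,\Pi(\nu,\kappa)} .$$

*Proof.* If $\nu>\sqrt\kappa$, then $\Pi=\sqrt\kappa$ and the claim follows from Proposition 4.1. Assume $\nu\le\sqrt\kappa$, and put

$$D=\sqrt{2U(x^0)},\qquad \Gamma=\sum_kG_k=\frac{SD^2}2,\qquad W=\frac{\sqrt L\,D}{\nu},\qquad J=\Big\lceil\log_2\frac{2\sqrt\kappa}\nu\Big\rceil .$$

For $j=0,\dots,J$, let $k_j$ be the first index with $\omega_{k_j}\le2^{-j}W$. Since $2^{-J}W\le\sqrt\mu D/2$, Lemma 5.1 gives

$$\|x^{k_J}-x^0\|_H\ge D/2. \tag{7}$$

We bound this displacement from above in terms of $\Gamma$. For $k<k_0$ we have $\omega_k>W$, so (4) gives $\|d_k\|_H\le\sqrt L\,G_k/(\theta W)$. Therefore

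$$\|x^{k_0}-x^0\|_H\le\frac{\nu\Gamma}{\theta D}. \tag{8}$$

Next fix $j<J$ and write $a=k_j$, $b=k_{j+1}$. For $a\le k<b$ we have $\omega_a\le2\omega_k$. Let $f=\sum_i\lambda_iF_i$, where the $\lambda_i$ are weights at $x^a$. By Assumption 2, (6) and (4),

$$\begin{aligned}
\frac1{2\nu}\|x^b-x^a\|_H^2&\le f(x^b)-f(x^a)-\langle v(x^a),x^b-x^a\rangle\\
&\le\sum_{k=a}^{b-1}\Big(\frac{G_k}\theta+2\omega_k\|d_k\|\Big)\le\frac3\theta\sum_{k=a}^{b-1}G_k .
\end{aligned}$$

Adding the $J$ displacements and applying the Cauchy–Schwarz inequality, we obtain

$$\|x^{k_J}-x^{k_0}\|_H\le\sqrt{6\nu J\Gamma/\theta}. \tag{9}$$

Put $\xi=\nu JS/\theta$. Since $J\ge1$, inequalities (7)–(9) give $\frac12\le\frac\xi2+\sqrt{3\xi}$, which forces $\xi>1/14$. Finally, $\nu J\le2\Pi(\nu,\kappa)$. □

**Corollary 5.1.** *Under Assumption 2, the bound of Theorem 5.1 holds in each of the following cases.*

*i) TRMP uses Pareto Cauchy steps and $H_k\succeq H$ for all $k$. Here $\theta=1/2$.*

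*ii) TRMP uses Pareto Cauchy steps and any bounded matrices, and $\nu=1$. Here $\theta=\eta_1/2$.*

*iii) The sequence is generated by the steepest descent method of [2], with Armijo constant $\theta$.*

*Proof.* For an accepted Pareto Cauchy step, (1) gives $F_i(x^{k+1})-F_i(x^k)\le\frac12\|d_k\|_H^2$. Let $\delta$ be as in Lemma 3.1.

In case i), the model overestimates $\phi$. So $G_k\ge\delta/2$, and $\delta\ge\max\{\omega_k\|d_k\|,\|d_k\|_H^2\}$. This gives (4) and (6).

In case ii), $G_k\ge\theta\delta$ and $\frac12\|d_k\|_H^2=\delta-G_k$. Again (4) and (6) follow.

In case iii), the Armijo rule and (1) decrease every objective by at least $\theta\omega_k\|d_k\|$. The iterates are therefore bounded, and their accumulation points are Pareto critical by [2, Theorem 1]. Hence $\inf_k\omega_k=0$. □

## 6 Sharpness of the Guarantees

We begin with functions that are extremal for Lemma 4.1.

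**Lemma 6.1.** *Let $1<R<1/\alpha$. There are a smooth function $f:\mathbb R^n\to\mathbb R$, a unit vector $e$ and a point $z$ such that*

$$\mathrm{Id}\preceq\nabla^2f\preceq\kappa\,\mathrm{Id},\quad f(0)=0,\quad\nabla f(e)=0,\quad f(z)<0,\quad\langle e,z\rangle=R .$$

*For the first constant in (5) one can take $n=1$ and $e=1$. For the second one can take $n=2$ and $f$ quadratic.*

*Proof.* In the first case, let $f''=\kappa$ on $(-\infty,1]$ and $f''=1$ on $[1+\varepsilon,\infty)$, with a smooth monotone transition. Normalize by $f(0)=f'(1)=0$. As $\varepsilon\to0$, we have $f(R)\to\frac12((R-1)^2-\kappa)<0$.

In the second case, let $A=\operatorname{diag}(\kappa,1)$, $e=(1,1)/\sqrt2$ and $f(y)=\frac12\|y-e\|_A^2-\frac12\|e\|_A^2$. The convex set $\{f<0\}$ contains $e$, and the supremum of $\langle e,\cdot\rangle$ on it is $1+\|e\|_A\|e\|_{A^{-1}}=1/\alpha$. □

**Proposition 6.1.** *For either step rule and either class in (5), the infimum of $S$ over the problems satisfying Assumption 1 and over the runs of TRMP equals $\eta_1\sigma\alpha$. Three objectives and a balanced starting point suffice.*

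*Proof.* Put $\theta=\eta_1\sigma<1/2$ and take $f,e,z$ from Lemma 6.1. Choose $\Lambda>0$ with $\Lambda f(z)\le-R$. Then $\Lambda\langle\nabla f(0),e\rangle\le\Lambda f(e)\le-1$. For $x=(y,t)\in\mathbb R^n\times\mathbb R$, $0<\varepsilon\le1$ and $M>0$, let

$$F_1=-\langle e,y\rangle+\tfrac\varepsilon2\|x\|^2,\qquad F_2=\Lambda\big(f(y)+\tfrac12t^2\big),\qquad F_3=-\langle e,y\rangle+(1-\theta)\|x\|^2+Mt .$$

Start from $x^0=0$ with $\Delta_0=1$ and $H_0=2(1-\sigma)\mathrm{Id}$. Then $v(0)=(-e,0)$ and $m_0(re,0)=-r+(1-\sigma)r^2$ for $r\ge0$. Either rule, with its own $\sigma$, selects $r=1$.

The predicted decrease is $\sigma$ and the actual decrease is $\theta$, so the step is accepted. The new point minimizes $F_2$, and the method stops.

On the other hand, $U(0)\ge-\phi(z,-M^{-1/2})$, and the right side tends to $R-\frac\varepsilon2\|z\|^2$ as $M\to\infty$. Let $\varepsilon\to0$ and then $R\to1/\alpha$. Together with Theorem 4.1 i), this proves the claim. □

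This example uses one particular matrix and radius. To defeat all choices at once, we add one variable and one objective. The new objective is always the largest and always improves the least, although a tiny move in the new variable would satisfy it.

**Lemma 6.2.** *Let $f_1,\dots,f_q$ be strongly convex $C^2$ functions on $\mathbb R^n$ with $f_j(0)=0$, and let $c_1,\dots,c_q>0$. For $x=(y,t)\in\mathbb R^n\times\mathbb R$ define*

$$F_j(x)=f_j(y)+\tfrac{c_j}2t^2-t\quad(1\le j\le q),\qquad F_0(x)=\tfrac12\|x\|_B^2+Mt,$$

*where $B$ is a fixed matrix with $\nabla^2F_j\preceq B$ everywhere for $j\ge1$. There is a constant $C$ such that, for all large $M$, every steepest descent sequence from $x^0=0$ has the following properties.*

*i) We have $-C/M\le t_k\le0$. The weight $\lambda_0$ at $x^k$ and the last coordinate of $v(x^k)$ are at most $C/M$ in absolute value.*

*ii) For every $j=0,\dots,q$,*
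$$0\le G_k=\omega_k\|d_k\|-\tfrac12\|d_k\|_B^2\le F_j(x^k)-F_j(x^{k+1}).$$
*Consequently $\sum_{k\ge K}G_k\le U(x^K)$ for every $K$.*

*Moreover, $\liminf_{M\to\infty}U(0)\ge-\max_{1\le j\le q}f_j(z)$ for every $z\in\mathbb R^n$.*

*Proof.* Let $\Sigma=\{x:F_0(x)=\phi(x)\le0\}$. This set contains $0$ and lies in the compact set $\{F_1\le0\}$, which does not depend on $M$. So on $\Sigma$, the point $x$, the values and gradients of $F_1,\dots,F_q$, and $\omega(x)\le\|\nabla F_1(x)\|$ are bounded independently of $M$.

Fix $x\in\Sigma$. From $F_1(x)\le F_0(x)\le0$ we get $-C/M\le t\le0$. Write $v=v(x)$, and let $v_t$ be its last coordinate.

Suppose that $\lambda_0=0$. Then $v_t=\sum_{j\ge1}\lambda_j(c_jt-1)\le-1$, so
$$\langle\nabla F_0(x),v\rangle=\langle Bx,v\rangle+Mv_t<0$$
for large $M$. This contradicts (1). Hence $\lambda_0>0$, and (1) gives

$$\langle\nabla F_0(x),v\rangle=\omega(x)^2. \tag{10}$$

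By (10), $Mv_t$ is bounded. The last coordinate of $v=\sum_j\lambda_j\nabla F_j(x)$ then shows that $M\lambda_0$ is bounded.

Now let $d=-\tau v$ with $\tau\ge0$ and $\phi(x+d)\le\phi(x)$. By (1) and (10),

$$F_j(x+d)-F_j(x)\le-\omega(x)\|d\|+\tfrac12\|d\|_B^2=F_0(x+d)-F_0(x).$$

Thus $x+d\in\Sigma$. By induction all iterates lie in $\Sigma$, which proves i) and the display in ii). Summing that display gives
$$\sum_{k=K}^{l-1}G_k\le\min_j\{F_j(x^K)-F_j(x^l)\}\le U(x^K).$$

Finally, at the point $(z,-M^{-1/2})$ we have $F_0\to-\infty$ and $F_j\to f_j(z)$ for $j\ge1$, as $M\to\infty$. □

**Theorem 6.1.** *For every $\kappa\ge1$ and $\varepsilon_0>0$ there are three objectives on $\mathbb R^2$ satisfying Assumption 1, and a balanced starting point, such that every steepest descent sequence from that point has*

$$S\le\frac1{1+\sqrt\kappa}+\varepsilon_0 .$$

*Proof.* Fix $1<R<1+\sqrt\kappa$ and $0<\varepsilon<1/R$. Take the one-dimensional $f$ of Lemma 6.1, and $\Lambda\ge1$ with $\Lambda f(R)\le-R$. Apply Lemma 6.2 with

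$$f_1(y)=-y+\tfrac\varepsilon2y^2,\quad c_1=\varepsilon,\qquad f_2=\Lambda f,\quad c_2=\Lambda,\qquad B=a\,\mathrm{Id},$$

where $a>\max\{\Lambda\kappa,3/\varepsilon\}$. Assumption 1 holds, and $U(0)\ge R-\varepsilon R^2$ for large $M$.

Since $F_1$ is an isotropic quadratic and $F_1(x^k)\le F_1(0)$, we have $\omega_k\le\|\nabla F_1(0)\|=\sqrt2$. Lemma 6.2 ii) then gives $\|d_k\|\le3/a$.

Suppose that $y_l\ge1+\varepsilon$ for some $l$. Let $k\le l$ be the first index with $y_k\ge1$, so that $y_k\le1+3/a$. The function $f$ is strictly increasing on $[1,\infty)$. Hence, for large $M$, Lemma 6.2 i) gives

$$F_2(x^k)\le\Lambda f(1+3/a)+O(1/M)<\Lambda f(1+\varepsilon)\le F_2(x^l).$$

This contradicts Lemma 6.2 ii). Therefore $\phi(x^k)\ge F_1(x^k)\ge-y_k>-1-\varepsilon$ for all $k$, and

$$S\le\frac{1+\varepsilon}{R-\varepsilon R^2}.$$

It remains to take $R$ near $1+\sqrt\kappa$ and $\varepsilon$ small. □

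**Remark 6.1.** The same constant limits every continuous process that harms no objective, already for two objectives on the line. A continuous path from $0$ along which $f_2$ never increases stays in $y\le1$, so it improves $f_1$ by at most $1$. The point $y=R$ improves both $f_1$ and $f_2$ by almost $R$.

We now show that Theorem 5.1 is sharp. In the example, a chain of objectives takes turns in fixing the direction. Each of them keeps the iterates nearly motionless in a variable where a large common improvement is available.

**Theorem 6.2.** *There is an absolute constant $C_0$ with the following property. For all $\kappa,\nu\ge1$ there are at most $7+\log_4(\sqrt\kappa/\bar\nu)$ quadratic objectives on $\mathbb R^3$, satisfying Assumption 2 with $\mu=1$ and $L=\kappa$, and a balanced starting point, such that every steepest descent sequence from that point has*

$$S\le\frac{C_0}{\Pi(\nu,\kappa)} .$$

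*Proof.* If $\sqrt\kappa<4^5$, then $\Pi$ is bounded and any balanced instance will do, because $S\le1$. If $\sqrt\kappa/\nu<4^5\le\sqrt\kappa$, replace $\nu$ by the smaller number $4^{-5}\sqrt\kappa$. This strengthens Assumption 2 and reduces $\Pi$ by at most an absolute factor. So we may assume that $\sqrt\kappa/\nu\ge4^5$.

*a) The objectives.* Put

$$m=\lfloor\log_4(\sqrt\kappa/\nu)\rfloor\ge5,\qquad N=(m-3)\nu,\qquad h_j=2^{-j}\sqrt\kappa .$$

Then

$$h_m\ge2^m\nu\ge2(m+8)\nu\ge2(N+11),\qquad \Pi(\nu,\kappa)\le(2m+3)\nu\le7N. \tag{11}$$

Write $x=(x_1,y,t)$ and abbreviate $s=\sqrt\kappa\,x_1$. Apply Lemma 6.2 with $c_j=1$, $B=H=\operatorname{diag}(\kappa,1,1)$ and

$$f_j=\frac{s^2}{2\nu}-js+\frac{y^2}2-h_jy\quad(1\le j\le m),\qquad f_{m+1}=\frac{s^2}2-Ns+\frac{y^2}2 .$$

There are $m+2$ objectives. Each Hessian equals $H$ or $\operatorname{diag}(\kappa/\nu,1,1)$, so Assumption 2 holds.

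At $s=N$, $y=N/2$ we have $f_{m+1}=-\frac38N^2$, and $f_j\le\frac58N^2-\frac12h_mN\le-\frac38N^2$ for $j\le m$. We fix $M$ so large that

$$U(0)\ge N^2/3 \tag{12}$$

and that the bound $C/M$ in Lemma 6.2 is less than $1/(N+3)$.

The gradients with respect to $(x_1,y,t)$ are given by

$$\begin{aligned}
-\nabla F_j&=\big(\sqrt\kappa\,(j-s/\nu),\ h_j-y,\ 1-t\big)\qquad(1\le j\le m),\\
-\nabla F_{m+1}&=\big(\sqrt\kappa\,(N-s),\ -y,\ 1-t\big),\\
-\nabla F_0&=\big(-\sqrt\kappa\,s,\ -y,\ -M-t\big).
\end{aligned}$$

*b) The direction.* Consider an iterate $x$ with

$$0\le s<N-3,\qquad |y|\le1,\qquad \omega:=\omega(x)\ge4 .$$

Write $-v(x)=(w_1,w_2,w_3)$ and $P=\sqrt\kappa\,w_1$. By Lemma 6.2 i), $|t|\le1$ and $|w_3|\le1$. We claim that

$$P>0,\qquad\omega^2\le7P,\qquad|w_2|\le2P/h_m. \tag{13}$$

Applying (1) to $F_{m+1}$ gives $(N-s)P\ge\omega^2-3\omega>0$, so $P>0$.

For $j=\lfloor s/\nu\rfloor+1\le m$ we have
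$$\omega\le\|\nabla F_j(x)\|\le\sqrt\kappa+(\tfrac12\sqrt\kappa+1)+2\le2\sqrt\kappa.$$
Hence $w_1\le2\sqrt\kappa$ and $w_1^2\le2P$.

Some weight $\lambda_j$ with $1\le j<m$ is positive. Otherwise, since $m-s/\nu>3$ and $N-s>3$, we would have
$$w_1/\sqrt\kappa\ge3(1-\lambda_0)-N\lambda_0>2.$$
Let $j$ be the smallest such index. From $w_2=\sum_{i=1}^m\lambda_ih_i-y$ we get $-1\le w_2\le h_j+1$.

Relation (1) holds with equality for $F_j$ and as an inequality for $F_{j+1}$. Subtracting the two, we obtain

$$h_jw_2\le2P. \tag{14}$$

There are two cases.

- If $w_2\le2$, then $w_1^2\ge\omega^2-5\ge\omega^2/2\ge8$. Hence $\omega^2\le4P$, and $|w_2|\le w_1=P/\sqrt\kappa\le2P/h_m$.
- If $w_2>2$, then $h_j\ge w_2/2$. So (14) gives $w_2^2\le4P$, whence $P>1$, and it also gives $w_2\le2P/h_m$. Thus $\omega^2\le2P+4P+1\le7P$.

This proves (13).

*c) The total gain.* Consider a step of parameter $\tau_k$ from an iterate as in b), and put $r=s_{k+1}-s_k=\tau_kP\ge0$. By (13) and Lemma 6.2 ii),

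$$G_k\le\omega_k\|d_k\|\le7r,\qquad|y_{k+1}-y_k|\le\frac{2r}{h_m},\qquad r^2\le\|d_k\|_H^2\le2\omega_k\|d_k\|\le14r .$$

In particular, $r\le14$.

Let $K\le\infty$ be the first index with $s_K\ge N-3$ or $\omega_K<4$. By induction and (11), every finite $k\le K$ satisfies

$$0\le s_k\le N+11,\qquad|y_k|\le\frac{2s_k}{h_m}\le1,\qquad\sum_{i<k}G_i\le7s_k .$$

If $K$ is finite, the remaining gain is at most $U(x^K)$, by Lemma 6.2 ii). When $\omega_K<4$, we have $U(x^K)\le\omega_K^2/2\le8$. Otherwise $|s_K-N|\le11$, and (2) gives

$$U(x^K)\le F_{m+1}(x^K)-\min F_{m+1}\le\tfrac12(121+1+4)=63 .$$

In all cases $\sum_kG_k\le7N+140\le77N$, because $N\ge2$. By (12) and (11),
$$S\le\frac{231}N\le\frac{1617}{\Pi(\nu,\kappa)}. \qquad\square$$

**Remark 6.2.** Theorems 6.1 and 6.2 restrict the step lengths only by requiring that $\phi$ not increase. They therefore cover both step rules of Section 3 with any matrices, radii and thresholds, and also the method of [2].

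## 7 Consequences for Satisficing Processes

In [1, Section 7], the objectives are unmet needs, trust regions are consideration sets, and $\eta_1$ expresses what the agent regards as improving enough. Our results make three aspects of that interpretation quantitative.

**1) The threshold affects the outcome.** With one strongly convex criterion, every threshold leads to the optimum. With three or more criteria satisfying Assumption 1, the worst-case share of either step rule is exactly proportional to $\eta_1$, by Theorem 4.1 and Proposition 6.1.

**2) Small consideration sets give the best guarantee.** Under Assumption 1, the guarantee tends to $1/(1+\sqrt\kappa)$ as the largest radius shrinks, whatever the threshold. By Theorem 6.1, no policy for choosing the lengths of steepest descent changes can guarantee more.

**3) Correct expectations do not remove the loss.** When $\nu=1$ and $H_k=H$, the agent predicts the result of every change exactly. With Pareto Cauchy steps and logarithmically many criteria, the agent may still secure only a share of order $1/\log(2\kappa)$. A share of that order is also guaranteed.

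## 8 Concluding Remarks

For strongly convex objectives, the Pareto criticality proved in [1] can be strengthened to a guarantee on the outcome, and we have shown how strong that guarantee can be for steepest descent steps. Under Assumption 1 the constants are exact. Under Assumption 2, in the cases of Corollary 5.1 and for fixed $\theta$, the dependence on $\nu$ and $\kappa$ is exact up to absolute factors, which we have not optimized.

Two questions remain open. We do not know whether the logarithmic factor of Theorem 6.2 can occur with a bounded number of objectives. Nor do we know whether the bound of Theorem 5.1 holds for the backtracking step of [1], for which we have not established (6).
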